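# Sharp Logarithmic Regret for Full-State Adaptive Boundary Control of a White-Noise-Driven Reaction-Diffusion PDE-ODE Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of not knowing a spatially-varying reaction coefficient. The plant is a one-dimensional reaction-diffusion PDE with Robin actuation that drives a stabilizable, linearly parametrized ODE. Both are forced by white noise, the full state is measured continuously, and the cost is quadratic. The reaction coefficient is any measurable function with a known bound, and the ODE parameters lie in a known compact set. We construct an adaptive controller whose expected regret over a horizon $T$ is $\Gamma\log T+O(1)$, uniformly in the unknown parameters, with an explicit plant-dependent constant $\Gamma>0$. Around every interior parameter, no causal controller has a smaller constant in the local minimax sense. The controller needs no probing signal and no gain known in advance to stabilize the plant. Its input is event-triggered and Zeno-free, although no uniform dwell time is guaranteed. The gain kernel is computed only $O(\log^3T)$ times, and may come from neural operators whose $L^2$ error at time $t$ is at most $t^{-\beta}$ with $\beta>1/2$.

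## I. Introduction

### A. State of the Art

**Adaptive Boundary Control of Reaction-Diffusion PDEs.** Adaptive backstepping can regulate a reaction-diffusion equation whose reaction coefficient is an unknown function of space [2]. The gain kernel must be recomputed as the estimate moves, and [3] assigns this task to a neural operator. Yuan, Wang and Diagne [1] extend the approach to PDE-ODE cascades with event-triggered inputs. Batch least-squares identifiers give exponential regulation when the coefficient is constant [4]–[6], and [1] lists their extension to distributed coefficients as open.

These are stability results for noise-free plants. They do not say how much performance is lost through ignorance of the coefficient, whether a design loses more than it must, or how many kernel computations good performance takes.

**Regret in Finite Dimensions.** The usual measure of this loss is the regret, the excess cost over the optimal controller that knows the plant. Sharp logarithmic laws are classical for minimum-variance self-tuning regulators [7], [8]. For linear-quadratic control, the regret is of order $\sqrt T$ in general [9], [10]. It is polylogarithmic or logarithmic when the input matrix is known [11], [12], with bounds that grow with the dimension. Liu [13] recently studied the boundary between the two regimes for structured models.

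**Infinite-Dimensional Plants and Parameters.** Duncan, Maslowski and Pasik-Duncan [14] attain the optimal long-run average cost for stochastic boundary control with finitely many unknown parameters. Perdomo et al. [15] prove regret bounds of order $\sqrt T$, up to logarithmic and spectral factors, for bounded operators on a Hilbert space. The identification of functional coefficients in stochastic reaction-diffusion equations is also an active subject [16]. To our knowledge, neither logarithmic regret nor a sharp constant is known for a PDE with an unknown functional coefficient.

### B. Contributions

We study the cascade of [1] under white-noise forcing, with full-state measurement and a quadratic cost.

- **Logarithmic regret for an unknown function.** A batch least-squares identifier for the distributed coefficient and the ODE parameters gives regret $\Gamma\log T+O(1)$ (Theorem 1). The coefficient need only be bounded. The smoothness assumption and the condition on the Robin coefficient in [1] are not needed.
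- **Optimality among all causal controllers.** The constant $\Gamma$ is positive and is locally minimax optimal at every interior parameter. The minimax regret over the whole parameter set is asymptotic to $(\max\Gamma)\log T$ (Theorem 2).
- **The price of infrequent and inexact kernel computation.** For this controller we find the regret, up to a bounded term, under every deterministic recomputation schedule with bounded ratios. Kernel errors of order $t^{-\beta}$ with $\beta>1/2$ leave it unchanged, whereas errors of order $t^{-1/2}$ can increase the constant.

The proof never estimates the coefficient in $L^2$ or in the supremum norm. The optimal gain depends smoothly on the coefficient in a negative Sobolev norm, and in that norm the identifier converges at the parametric rate in closed loop.

Several tools are borrowed. Parametric rates in weak norms come from nonparametric statistics [17], [18]. The lower bound uses the integration by parts behind the van Trees inequality [19], which was applied to regret in [10]. The supervisor combines switching among finitely many gains [20] with a logarithmic safety threshold, as in [21].

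The noise is essential to the formulation. We do not address exact finite-time identification for the noise-free plant.

Section II states the problem and Section III studies the nominal controller. Section IV gives the adaptive design and its regret, Section V proves the lower bound, and Section VI concludes.

### C. Notation

1. Let $e_0=1$, $e_k=\sqrt2\cos k\pi x$ and $\ell_k=1+k^2\pi^2$. The space $H^s$ has squared norm $\sum_k\ell_k^s\langle f,e_k\rangle^2$. For $0\le s\le1$ it is the usual Sobolev space on $(0,1)$, with dual $H^{-s}$.
2. Set $Z_s=H^s\times\mathbb R^n$, $Z=Z_0$, $V=Z_{7/8}$ and $V'=Z_{-7/8}$. The norm of $Z$ is $\|\cdot\|$, and $(f\otimes g)z=\langle g,z\rangle f$. Fix $\alpha\in(1/3,3/8)$ and let $\mathcal C=C^\alpha[0,1]\times\mathbb R^n$.
3. We use three standard facts.
   - (F1) $H^{7/8}$ is an algebra embedded in $C^{3/8}$. In particular, $\|\delta_x-\delta_y\|_{H^{-7/8}}\le C|x-y|^{3/8}$.
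   - (F2) $\|fg\|_{H^{-1/3}}\le C\|f\|_{C^\alpha}\|g\|_{H^{-1/3}}$.
   - (F3) The embedding $H^s\subset H^{s'}$ is Hilbert–Schmidt if $s-s'>1/2$. This includes $H^{-1/3}\subset H^{-7/8}$.
4. Constants $c,C>0$ are independent of time and of the unknown parameter. A random quantity is $O_*(t^{-a})$ if its $L^k(\Omega)$ norm is at most $C_{k,\varepsilon}(1+t)^{-a+\varepsilon}$ for all $k\ge1$ and $\varepsilon>0$. Events indexed by $t$ are *negligible* if their probability is $O(t^{-k})$ for every $k$.

## II. Problem Formulation

Consider, for $x\in[0,1]$,

$$dX=\big(A(\theta)X+B(\theta)u(0,t)\big)dt+dW^X,\tag{1}$$

$$du=\big(u_{xx}+\lambda(x)u\big)dt+dW^u,\tag{2}$$

$$u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t).\tag{3}$$

Here $A(\theta)=A_0+\sum_{i=1}^m\theta_iA_i$ and $B(\theta)=B_0+\sum_{i=1}^m\theta_iB_i$. The matrices $A_i,B_i$ and the number $q\in\mathbb R$ are known. The process $W=(W^u,W^X)$ is a cylindrical Wiener process on $Z$. The state is $z=(u,X)$, with a fixed initial value $z_0\in Z_1$ on which constants may depend. The ODE may be absent.

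**Assumption 1.** The unknown parameter $p=(\lambda,\theta)$ belongs to the known set
$$\mathcal P=\{\lambda\in L^\infty:\|\lambda\|_\infty\le\bar\lambda\}\times\Pi,$$
where $\bar\lambda>0$, and $\Pi\subset\mathbb R^m$ is compact and is the closure of its interior.

**Assumption 2.** The pair $(A(\theta),B(\theta))$ is stabilizable for every $\theta\in\Pi$. The pairs $(A_i,B_i)$, $1\le i\le m$, are linearly independent.

The set $\mathcal P$ is compact in $\mathcal H=H^{-7/8}\times\mathbb R^m$. Let $\Lambda=(1-\partial_x^2)\oplus I$, with Neumann conditions, and let $b=(\delta_1,0)$. The plant is understood in the mild sense as

$$dz=(-\Lambda z+N_pz+bU)\,dt+dW,\tag{4}$$

where
$$N_pz=\big((1+\lambda)u-qu(1)\delta_1,\ (I+A(\theta))X+B(\theta)u(0)\big).$$

Let $\Psi(z)$ be the matrix with columns $A_iX+B_iu(0)$, and set $\Phi(z)p=(\lambda u,\Psi(z)\theta)$. Then $N_pz=N_0z+\Phi(z)p$. By (F1), $p\mapsto N_p$ is a continuous affine map from $\mathcal H$ to $\mathcal L(V,V')$. For $p\in\mathcal P$, the operators $N_p$ are also uniformly bounded from $C[0,1]\times\mathbb R^n$ to $V'$.

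A *policy* chooses $U(t)$ as a progressively measurable function of the past trajectory and of an independent random seed. It may depend on the horizon $T$, but not on $p$. It is *admissible* if, for every $p\in\mathcal P$, the closed loop has a solution that is unique in law up to every stopping time and satisfies $\mathbb E\int_0^TU^2dt<\infty$. Its regret is

$$R_T(p)=\mathbb E\int_0^T\big(\|z\|^2+U^2\big)dt-TJ_p,\tag{5}$$

where $J_p$ is the least long-run average cost when $p$ is known.

## III. Nominal Continuous-in-Time Control Design

### A. Solutions and the Optimal Gain

**Lemma 1.** *For $N\in\mathcal L(V,V')$, the operator $-\Lambda+N$ has compact resolvent and generates an analytic semigroup $S$ on $Z$. For $-7/8\le s\le s'\le7/8$,*

$$\|S(t)\|_{Z_s\to Z_{s'}}+\|S(t)^*\|_{Z_s\to Z_{s'}}\le Ct^{-(s'-s)/2}e^{\omega t}.\tag{6}$$

*Moreover, if $f=(a\delta_x,\chi)$ with $a^2+|\chi|^2=1$, then*

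$$\|S(t)^*f\|\ge1/2,\qquad 0<t\le t_*.\tag{7}$$

*The constants $C,\omega,t_*$ depend only on a bound for $\|N\|$. If $S$ is exponentially stable, then (6) holds with some $\omega<0$, uniformly near $N$, and $S$ depends analytically on $N$ in the weighted supremum norms defined by (6).*

*Proof.* See Appendix A. ∎

Let $\eta(t)=\int_0^te^{-(t-s)\Lambda}dW(s)$ and $\bar\eta(t)=1+\sup_{s\le t}\|\eta(s)\|_{\mathcal C}$. The Gaussian field $\eta$ has bounded variance, and its increments are $O(|x-y|^{1/2}+|t-s|^{1/4})$ in $L^2(\Omega)$. Kolmogorov's criterion and Gaussian concentration on unit time intervals give

$$\mathbb P(\bar\eta(t)>R)\le C(1+t)e^{-cR^2}.\tag{8}$$

The difference $z-\eta$ solves a pathwise equation with forcing $N_p\eta+bU$ in $V'$. By (6), it lies in $C([0,T];Z)\cap L^2(0,T;V)$ when $U\in L^2(0,T)$. This defines the solution and its boundary values.

For any $K\in Z$, let $S$ be generated by $-\Lambda+N_p+b\otimes K$. Then

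$$z(t)=S(t)z_0+\int_0^tS(t-s)b\,\big(U-\langle K,z\rangle\big)ds+\int_0^tS(t-s)\,dW(s).\tag{9}$$

This is Duhamel's formula when the noise has finitely many modes, and it follows in general by passing to the limit. For locally bounded $U$, it may also be tested against Dirac masses.

When $S$ is exponentially stable, define
$$P(K,p)=\int_0^\infty S(t)^*(I+K\otimes K)S(t)\,dt.$$
By (6) and (F3), this operator belongs to $\mathcal L(V',V)$ and has finite trace on $Z$.

**Lemma 2.** *On a neighborhood of $\mathcal P$ in $\mathcal H$ there is an analytic map $p\mapsto K_p\in Z$ such that $K_p$ is stabilizing and*

$$K_p=-P_pb,\qquad P_p:=P(K_p,p).\tag{10}$$

*The closed-loop semigroups satisfy (6) with $\omega<0$, uniformly on $\mathcal P$. For $p\in\mathcal P$ and $\tilde p$ in a fixed neighborhood of $\mathcal P$, the derivative $K_p'$ satisfies*

$$\|K_{\tilde p}-K_p-K_p'(\tilde p-p)\|\le C\|\tilde p-p\|_{\mathcal H}^2.\tag{11}$$

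*Proof.* Let $p\in\mathcal P$. An adjoint eigenvector $(\psi,\chi)$ of the open loop with eigenvalue $s$ satisfies
$$\psi''+\lambda\psi=s\psi,\quad \psi'(1)+q\psi(1)=0,\quad \psi'(0)=-B^\top\chi,\quad A^\top\chi=s\chi.$$
If $\psi(1)=0$, then $\psi\equiv0$ and $B^\top\chi=0$. For $\operatorname{Re}s\ge0$, Assumption 2 then gives $\chi=0$. The finite-dimensional unstable part is therefore controllable, and every initial state of the noise-free plant admits a finite-cost control.

We use the following result [22, Ch. 2]. Suppose that $\mathcal A$ generates an analytic semigroup, that $(\omega-\mathcal A)^{-\gamma}b\in Z$ for some $\gamma<1$ and large $\omega$, and that finite-cost controls exist. Then the least value of $\int_0^\infty(\|z\|^2+U^2)dt$ is a quadratic form $\langle Pz_0,z_0\rangle$. It is attained by the bounded, exponentially stabilizing feedback $-b^*P$. By (6), the condition on $b$ holds for $\gamma>7/16$. This gives a solution of (10) at $p$.

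By Lemma 1, $\mathcal F(K,p)=K+P(K,p)b$ is analytic near that solution. Write $N=N_p+b\otimes K$ and $Q=I+K\otimes K$. For variations $\dot N$ and $\dot Q$, Duhamel's formula and Fubini's theorem give

$$\dot P=\int_0^\infty S(t)^*\big(\dot N^*P+P\dot N+\dot Q\big)S(t)\,dt.\tag{12}$$

If only $K$ varies, the expression in parentheses vanishes because $Pb=-K$, as in Kleinman's iteration [23]. Thus $\partial_K\mathcal F=I$, and the implicit function theorem applies.

The local solutions agree on overlaps. Indeed, the noise-free case of the computation in Lemma 3 uses only (10). Applied to two stabilizing solutions, it shows that each has cost at most that of the other. They therefore have the same $P$ and the same gain. Compactness of $\mathcal P$ gives the uniform bounds. ∎

From now on, $S$ is the optimal semigroup unless stated otherwise. Define the control error and its cumulative size by
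$$v(t)=U(t)-\langle K_p,z(t)\rangle,\qquad \Delta(T)=\mathbb E\int_0^Tv^2dt.$$

**Lemma 3.** *We have $J_p=\operatorname{tr}P_p$. Every adapted square-integrable input satisfies*

$$R_T=\Delta(T)+\langle P_pz_0,z_0\rangle-\mathbb E\langle P_pz(T),z(T)\rangle.\tag{13}$$

*If $T\ge1$ and $R_T\le T$, then*

$$\Delta(T/2)\le R_T+C.\tag{14}$$

*Proof.* Define $R_T$ provisionally with $J=\operatorname{tr}P_p$. For fixed $r$, (9) shows that $t\mapsto S(r-t)z(t)$ has differential $S(r-t)(bv\,dt+dW)$. Apply Itô's formula to the quadratic form $\langle Q\,\cdot,\cdot\rangle$ on $[0,\min(r,T)]$, take expectations, and integrate over $r>0$. The result is
$$\mathbb E\int_0^T\langle Qz,z\rangle dt+\mathbb E\langle P_pz(T),z(T)\rangle=\langle P_pz_0,z_0\rangle+2\mathbb E\int_0^Tv\langle P_pb,z\rangle dt+TJ.$$
Since $P_pb=-K_p$, completing the square gives (13).

Let $\mu=\sup_{\mathcal P}\|P_p\|$ and $a(t)=\mathbb E\int_t^T\|z\|^2ds$. For almost every $t\in[T/2,T]$, (13) gives
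$$\Delta(T/2)\le R_t+\mu\,\mathbb E\|z(t)\|^2\le R_T+(T-t)J-a(t)-\mu a'(t).$$
Integrate over $[T/2,T]$ against $\mu^{-1}e^{-(T-t)/\mu}$. The last two terms contribute $a(T/2)e^{-T/(2\mu)}$, and $a(T/2)\le(1+J)T$. This proves (14).

In particular, $R_T\ge-C$ for every input, while $R_T=O(1)$ when $v=0$. Hence $J=J_p$. ∎

### B. The Regret Constant

Let $z^*=(u^*,X^*)$ be the optimal trajectory with the same noise and initial state. By (9) and (6),

$$\|z(t)-z^*(t)\|_V\le C\int_0^t(t-s)^{-7/8}e^{-c(t-s)}|v(s)|\,ds.\tag{15}$$

The stationary covariance of $z^*$ is $\Sigma=\int_0^\infty S(t)S(t)^*dt\in\mathcal L(V',V)$. Identify $\delta_x$ with $(\delta_x,0)$, and set
$$g(x)=\langle\Sigma\delta_x,\delta_x\rangle,\qquad F=\lim_{t\to\infty}\mathbb E\,\Psi(z^*(t))^\top\Psi(z^*(t)).$$
These are the rates at which the optimal loop produces information about $\lambda(x)$ and $\theta$. By (F1), $g\in C^{3/8}$. By (7) and Assumption 2, $g\ge c$ and $F\succeq cI$.

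Let $\kappa_x=K_p'(\delta_x,0)$ be the sensitivity of the gain to the reaction coefficient at $x$. Define

$$\Gamma(p)=\int_0^1\frac{\langle\Sigma\kappa_x,\kappa_x\rangle}{g(x)}\,dx+\sum_{i,l=1}^m(F^{-1})_{il}\,\big\langle\Sigma\,\partial_{\theta_i}K_p,\partial_{\theta_l}K_p\big\rangle.\tag{16}$$

**Lemma 4.** *The function $\Gamma$ is finite, strictly positive and continuous on $\mathcal P$ in the topology of $\mathcal H$.*

*Proof.* See Appendix B. ∎

For any trajectory, define the empirical counterparts of $g$ and $F$:

$$G_T(x)=\frac1T\int_0^Tu(x,t)^2dt,\qquad F_T=\frac1T\int_0^T\Psi(z)^\top\Psi(z)\,dt.\tag{17}$$

**Lemma 5.** *The optimal trajectory has the following properties.*

1. *Every moment of $\|z^*(t)\|_{\mathcal C}$ is bounded in $t$. The expectations of $u^*(x,t)^2$ and $\Psi(z^*)^\top\Psi(z^*)$ converge exponentially to $g(x)$ and $F$.*
2. *Along $z^*$, $\|G_T-g\|_{C^\alpha}+|F_T-F|=O_*(T^{-1/2})$.*
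3. *For $s\le t$, the variable $z_{s,t}=\int_s^tS(t-r)\,dW(r)$ is independent of the past up to time $s$. It differs from $z^*(t)$ by $O(e^{-c(t-s)})$ in every $L^k(\Omega;Z)$. Its covariance differs from $\Sigma$ by $O(e^{-c(t-s)})$ in trace norm.*

*Proof.* Let $f,f'$ be unit vectors of $V'$. By (6) and (9), the Gaussian processes $\langle f,z^*\rangle$ and $\langle f',z^*\rangle$ have means $O(e^{-ct})$ and covariances $O(e^{-c|t-s|})$. Their equal-time covariance is $\langle\Sigma f,f'\rangle+O(e^{-ct})$.

Wick's formula and the equivalence of moments for Gaussian polynomials then give
$$\Big\|\frac1T\int_0^T\langle f,z^*\rangle\langle f',z^*\rangle dt-\langle\Sigma f,f'\rangle\Big\|_{L^k(\Omega)}\le C_kT^{-1/2}.$$
By homogeneity, these bounds apply to $\delta_x$, to $\delta_x\pm\delta_y$ and to the coordinates of $X$. Fact (F1) and Kolmogorov's criterion give items 1 and 2. Item 3 follows from $z^*(t)-z_{s,t}=S(t-s)z^*(s)$, (6) and (F3). ∎

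## IV. Neural Operator-Based Adaptive Event-Triggered Control Design

### A. Adaptive Control Design

By Lemmas 1 and 2, there are $\tau\ge1$ and $\varepsilon_0>0$ with the following property. If $p\in\mathcal P$ and $\|K-K_p\|\le\varepsilon_0$, the semigroup with gain $K$ has norm at most $1/4$ at time $\tau$. Call such a gain *good* for $p$. Choose a finite $\varepsilon_0$-net $K^1,\dots,K^L$ of the compact set $\{K_p:p\in\mathcal P\}$.

Divide time into blocks $[k\tau,(k+1)\tau)$. Choose deterministic identification times $T_1\le T_2\le\cdots$, all positive multiples of $\tau$, with $T_j\to\infty$ and $\sup_jT_{j+1}/T_j<\infty$. Let $j(t)$ be the largest index with $T_j\le t$. Fix $\beta>1/2$.

**Identifier.** The process $\xi=(\xi^u,\xi^X)$ defined by
$$d\xi=dz-(-\Lambda z+N_0z+bU)\,dt$$
is observed, and $d\xi=\Phi(z)p\,dt+dW$. Let $\mathcal E_T$ be the projection onto the span of the $e_k$ with $k\le T^2$. At $T=T_j$, compute

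$$\hat\lambda_T=\frac1{G_T}\,\mathcal E_T\Big(\frac1T\int_0^Tu\,d\xi^u\Big),\qquad \hat\theta_T=F_T^{-1}\,\frac1T\int_0^T\Psi(z)^\top d\xi^X.\tag{18}$$

The $k$th coefficient of the first stochastic integral is $\int_0^T\langle ue_k,d\xi^u\rangle$. Apart from the cutoff $\mathcal E_T$, (18) solves the least-squares normal equations.

Let $\mathcal P_r$ be the closed $r$-neighborhood of $\mathcal P$ in $H^{-1/3}\times\mathbb R^m$. It is compact in $\mathcal H$, and we fix $r>0$ so small that Lemma 2 applies on it. Set $\hat p_T=(\hat\lambda_T,\hat\theta_T)$. If $\min G_T=0$, if $F_T$ is singular, or if $\hat p_T\notin\mathcal P_r$, reject the estimate and let $\hat p_T$ be a fixed element of $\mathcal P$.

**Gain kernel.** Compute any $\hat K_j$, measurable at time $T_j$, such that

$$\|\hat K_j-K_{\hat p_{T_j}}\|\le T_j^{-\beta}.\tag{19}$$

Before $T_1$, the estimated gain is zero.

A neural operator with accuracy (19) exists for each $j$. Cosine truncations converge uniformly on compact sets, so $p\mapsto K_p$ is uniformly approximated on $\mathcal P_r$ by a continuous map between finitely many coefficients. A feedforward network approximates that map uniformly [24].

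**Supervisor.** Keep a pointer $i\in\{1,\dots,L\}$. At the start $t$ of each block, select the gain $K$ for that block as follows.

- If $\|z(t)\|\le\log(e+t)$, use the current estimated gain.
- Otherwise use the *fallback* gain $K^i$. If this block ends with $\|z(t+\tau)\|>\|z(t)\|/2$, advance $i$ cyclically.

**Event-triggering mechanism.** Let $d(t)=\langle K,z(t)\rangle-U(t)$. The input is held constant between events. It is reset to $\langle K,z(t)\rangle$ at the start of each block and whenever

$$|d(t)|=(1+t)^{-\beta}.\tag{20}$$

### B. Main Result

**Theorem 1.** *Under Assumptions 1 and 2, the closed loop formed by (1)–(3) and the controller of Section IV-A has the following properties for every $p\in\mathcal P$.*

1. *It is well posed and Zeno-free, and every moment of $\|z(t)\|+|U(t)|$ is bounded in $t$. Almost surely, fallback gains are used in only finitely many blocks and $\hat K_j\to K_p$.*
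2. *There is a constant $C$, independent of $p$ and of $T\ge T_1$, such that*
$$\Big|R_T(p)-\Gamma(p)\int_{T_1}^T\frac{dt}{T_{j(t)}}\Big|\le C.\tag{21}$$
3. *For $T_j=\tau\lceil\exp(j^{1/3})\rceil$, the controller makes $O(\log^3T)$ kernel computations up to time $T$, and*
$$R_T(p)=\Gamma(p)\log T+O(1).\tag{22}$$
*For $T_j=\tau\lceil\rho^j\rceil$ with $\rho>1$, it makes $O(\log T)$ computations, and $R_T(p)=\frac{\rho-1}{\log\rho}\Gamma(p)\log T+O(1)$.*

*Proof.* A larger $\beta$ only reduces the errors, so we may assume $\beta\le2/3$ in the estimates.

**Step 1: A bound that does not depend on the identifier.** All gains lie in a bounded subset of $Z$, and $|d|\le1$. By (9), the state would extend continuously to any finite accumulation point of events. This contradicts the positive threshold in (20). The solution is therefore constructed uniquely, block by block, without Zeno behavior.

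On a block with gain $K$, the difference $y=z-\eta$ satisfies
$$\dot y=(-\Lambda+N_p+b\otimes K)y+(N_p+b\otimes K)\eta-bd.$$
Hence there is $M\ge1$ such that, on a block starting at $s$,

$$\sup_{[s,s+\tau]}\|z\|\le M\big(\|z(s)\|+\bar\eta(s+\tau)\big).\tag{23}$$

If $K$ is good, then also

$$\|z(s+\tau)\|\le\tfrac14\|z(s)\|+M\bar\eta(s+\tau).\tag{24}$$

Fix a block endpoint $t$, and put $H=\max\{\|z_0\|,\log(e+t),4M\bar\eta(t)\}$. Consider a maximal run of blocks before $t$ that all start with norm above $H$. These are fallback blocks, and the first starts with norm at most $2MH$.

In this run a good gain halves the norm, by (24), and is never abandoned. So at most $L-1$ blocks fail to halve the norm, and each multiplies it by at most $2M$. It follows that $\sup_{[0,t]}\|z\|\le(2M)^{L+1}H$. The smoothing estimate (6) for $y$, together with (8), now gives, for all $t$,

$$\sup_{s\le t}\big(\|z(s)\|_{\mathcal C}+|U(s)|\big)\le C\big(\log(e+t)+\bar\eta(t+\tau)\big)=O_*(1).\tag{25}$$

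**Step 2: Good estimates switch the supervisor off.** Let $t$ be large. Suppose that $4M\bar\eta(t+\tau)\le\log(t/2)$, which by (8) fails only on a negligible event. Suppose also that every estimated gain current during $[t/2,t]$ is good.

In a run of fallback blocks starting in $[t/2,t]$, all but $L-1$ blocks halve the norm. The norm is initially $O(\log t)$ by (25), and it exceeds $\log(t/2)$ at the start of each block. The length of the run is therefore bounded by a constant.

Once a block uses the estimated gain, (24) shows that the next block does so too. Hence the estimated gain is in use at time $t$.

**Step 3: The noise excites every point of the domain.** We claim that, at identification times $T$ and outside a negligible event,

$$\min_xG_T(x)\ge c,\qquad F_T\succeq cI.\tag{26}$$

Let $f=(a\delta_x,\chi)$ with $a^2+|\chi|^2=1$. On a block starting at $s$, the gain is determined at time $s$. Formula (9), restarted at $s$, splits $\langle f,z(t)\rangle$ into three terms:

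- a term known at time $s$;
- a conditionally centered Gaussian term, with variance at least $\min(t-s,t_*)/4$ by (7);
- a holding error of size $O((1+s)^{-\beta})$.

On every sufficiently late block, the conditional expectation of $\int_s^{s+\tau}\langle f,z\rangle^2dt$ is therefore at least a positive constant.

The differences between these integrals and their conditional expectations are martingale differences of size $O_*(1)$. Burkholder's inequality gives
$$\frac1T\int_0^T\langle f,z\rangle^2dt\ge c-O_*(T^{-1/2}),$$
uniformly in $f$. Take a union bound over a grid of mesh $1/T$ in $(x,a,\chi)$, and use (25) between grid points. Outside a negligible event, the average is then at least $c/2$ for all such $f$ at once.

The choice $\chi=0$ gives the bound on $G_T$. The choice $x=0$, applied to the rows of $\sum_i h_i[B_i\ A_i]$ for $h\in\mathbb R^m$, gives the bound on $F_T$ by Assumption 2.

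**Step 4: Expansion of the estimation error.** Define the $\mathcal H$-valued variable

$$\zeta_T=\frac1T\Big(\int_0^Tg^{-1}u^*\,dW^u,\ \ F^{-1}\!\int_0^T\Psi(z^*)^\top dW^X\Big).\tag{27}$$

By (F3) and the Burkholder–Davis–Gundy (BDG) inequality, $\zeta_T=O_*(T^{-1/2})$. We prove that if $v(t)=O_*(t^{-a})$ for some $a\in[0,1/2]$, then

$$\|\hat p_T-p-\zeta_T\|_{\mathcal H}=O_*(T^{-a-1/6}),\qquad v(t)=O_*\big(t^{-\min\{a+1/6,\,1/2\}}\big).\tag{28}$$

The quantities in (28) are $O_*(1)$ in any case, so negligible events may be discarded.

By (15), $\|z(t)-z^*(t)\|_{\mathcal C}=O_*(t^{-a})$. Lemma 5 then gives
$$\|G_T-g\|_{C^\alpha}+|F_T-F|=O_*(T^{-a}).$$
On the event (26), the same bound holds for $G_T^{-1}-g^{-1}$ and for $F_T^{-1}-F^{-1}$.

Put $M_T=T^{-1}\int_0^Tu\,dW^u$. From (18),

$$\hat\lambda_T-\lambda=G_T^{-1}(\mathcal E_T-I)(\lambda G_T)+(G_T^{-1}-g^{-1})\mathcal E_TM_T+g^{-1}\mathcal E_TM_T.\tag{29}$$

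As maps from $L^2$ to $H^{-1/3}$, the operator $\mathcal E_T-I$ has norm $O(T^{-2/3})$, and $\mathcal E_T$ has Hilbert–Schmidt norm
$$\Big(\sum_{k\le T^2}\ell_k^{-1/3}\Big)^{1/2}=O(T^{1/3}).$$
Thus $\|\mathcal E_TM_T\|_{H^{-1/3}}=O_*(T^{-1/6})$ by BDG. By (F2), the three terms in (29) have $H^{-1/3}$ norms
$$O_*(T^{-2/3}),\qquad O_*(T^{-a-1/6}),\qquad O_*(T^{-1/6}).$$
The first bound uses only $\|\lambda\|_\infty\le\bar\lambda$.

The third term is much smaller in $H^{-7/8}$, because the deterministic factor $g^{-1}$ can be moved inside the stochastic integral. Consider the operator
$$\varphi\longmapsto g^{-1}\mathcal E_T\big(u(t)\varphi\big)-g^{-1}u^*(t)\varphi.$$
Its norm from $L^2$ to $H^{-1/3}$ is at most
$$C\big(\|u(t)-u^*(t)\|_\infty+T^{-2/3}\|u^*(t)\|_\infty\big).$$
By (F3), the same bound holds for its Hilbert–Schmidt norm into $H^{-7/8}$. By BDG, the third term in (29) therefore differs from the first component of $\zeta_T$ by $O_*(T^{-1/2-a})$ in $H^{-7/8}$.

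Likewise, $\hat\theta_T-\theta=F_T^{-1}T^{-1}\int_0^T\Psi(z)^\top dW^X$ differs from the second component of $\zeta_T$ by $O_*(T^{-1/2-a})$. The bounds in $H^{-1/3}\times\mathbb R^m$ show that rejection is a negligible event. This proves the first part of (28).

By (11) and (19), the estimated gains are now good outside negligible events. At most $O(t)$ of them are current during $[t/2,t]$, and their identification times are comparable to $t$. Step 2 shows that, outside a negligible event,

$$v(t)=\langle\hat K_{j(t)}-K_p,z(t)\rangle-d(t).\tag{30}$$

Together with (11), (19) and (25), this gives the second part of (28).

The hypothesis holds for $a=0$ by (25). Applying (28) successively with $a=0,\frac16,\frac13,\frac12$ yields

$$v(t)=O_*(t^{-1/2}),\qquad \hat p_T-p=\zeta_T+O_*(T^{-2/3})\quad\text{in }\mathcal H.\tag{31}$$

Property 1 follows from (15), (31), Lemma 5 and the Borel–Cantelli lemma.

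**Step 5: The regret.** Fix $t\ge T_1$. Write $T=T_{j(t)}$ and $s=T-\sqrt T$. Let $\zeta'$ be defined as in (27), with the integrals stopped at $s$. Then $\zeta_T-\zeta'=O_*(T^{-3/4})$. Combining (11), (15), (19), (30), (31) and Lemma 5 gives

$$v(t)=\langle K_p'\zeta',z_{s,t}\rangle+O_*(t^{-\beta}).\tag{32}$$

The variables $\zeta'$ and $z_{s,t}$ are independent. Up to an exponentially small error, the second moment of the first term in (32) is therefore $\mathbb E\|\Sigma^{1/2}K_p'\zeta'\|^2$.

For $h\in L^2$ we have $K_p'(h,0)=\int_0^1h(x)\kappa_x\,dx$. By the Itô isometry, the PDE noise contributes
$$\frac1{T^2}\int_0^s\!\!\int_0^1\frac{\mathbb E\,u^*(x,r)^2}{g(x)^2}\,\langle\Sigma\kappa_x,\kappa_x\rangle\,dx\,dr.$$
The ODE component of $\zeta'$ is uncorrelated with the PDE component, and its covariance is $F^{-1}/T+O(T^{-3/2})$. By Lemma 5 and (16), the total is $\Gamma(p)/T+O(T^{-3/2})$. Consequently,
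$$\mathbb E\,v(t)^2=\frac{\Gamma(p)}{T_{j(t)}}+O(t^{-1/2-\beta+\varepsilon}).$$
The remainder is integrable for small $\varepsilon$, and the terminal term in (13) is bounded by property 1. This proves (21).

Finally, for any horizon $T\ge T_1$,
$$0\le\int_{T_1}^T\frac{dt}{T_{j(t)}}-\log\frac T{T_1}\le\frac12\sum_j\Big(\frac{T_{j+1}}{T_j}-1\Big)^2.$$
The sum is finite for the first schedule in property 3. For the second schedule, each complete interval contributes $\rho-1+O(\rho^{-j})$ to the integral. ∎

**Remark 1.** Recomputing the kernel whenever the elapsed time doubles multiplies the constant in (22) by $1/\log2\approx1.44$. Recomputing after each 10% increase multiplies it by less than $1.05$.

**Remark 2.** The exponent in (19) cannot be lowered to $1/2$. Suppose that $\hat K_j=K_{\hat p_{T_j}}+T_j^{-1/2}k$ for a fixed $k\ne0$. Steps 1–4 are unchanged, and $T^{-1/2}k$ is added to $K_p'\zeta'$ in (32). Since $\zeta'$ is centered, the constant becomes $\Gamma(p)+\langle\Sigma k,k\rangle>\Gamma(p)$.

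## V. A Matching Lower Bound for All Controllers

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $p_0=(\lambda_0,\theta_0)$ satisfy $\|\lambda_0\|_\infty<\bar\lambda$ and $\theta_0\in\operatorname{int}\Pi$. For every neighborhood $\mathcal O\subset\mathcal P$ of $p_0$ in the $L^\infty\times\mathbb R^m$ norm,*

$$\liminf_{T\to\infty}\ \inf\ \sup_{p\in\mathcal O}\frac{R_T(p)}{\log T}\ge\Gamma(p_0),\tag{33}$$

*where the infimum is over all admissible policies. Moreover,*

$$\lim_{T\to\infty}\ \inf\ \sup_{p\in\mathcal P}\frac{R_T(p)}{\log T}=\max_{p\in\mathcal P}\Gamma(p).\tag{34}$$

*Proof.* **Step 1: A finite-dimensional subfamily.** Let $h_1,\dots,h_\nu$ consist of the first $\nu-m$ cosine directions for $\lambda$ and all coordinate directions for $\theta$. For $\vartheta\in\mathbb R^\nu$, set
$$p_\vartheta=p_0+\sum_i\vartheta_ih_i,\qquad \Phi_\nu(z)\vartheta=\Phi(z)\sum_i\vartheta_ih_i,\qquad \gamma_\vartheta(z)=\nabla_\vartheta\langle K_{p_\vartheta},z\rangle.$$
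Let $\mathbb E_\vartheta^\infty$ denote expectation under the stationary optimal law for $p_\vartheta$, and put $I_\vartheta=\mathbb E_\vartheta^\infty\,\Phi_\nu^*\Phi_\nu$. This matrix is block diagonal, with blocks $(\int_0^1ge_ke_l\,dx)_{kl}$ and $F$.

The PDE part of $\gamma_0^\top I_0^{-1}\gamma_0$ is the squared norm, in $L^2(g\,dx)$, of the projection of $x\mapsto\langle\kappa_x,z\rangle/g(x)$ onto the chosen cosines. By monotone convergence,
$$\mathbb E_0^\infty\,\gamma_0^\top I_0^{-1}\gamma_0\ \uparrow\ \Gamma(p_0)\qquad(\nu\to\infty).$$

Fix $\varepsilon>0$ and choose $\nu$ large. Next choose a bounded Lipschitz map $\phi:Z\to\mathbb R^\nu$ by truncating $I_0^{-1}\gamma_0$ at a high level. Finally, choose a $C^1$ prior density $\varpi$ with finite Fisher information, supported very near zero. By Lemmas 1 and 2, we can arrange that $p_\vartheta\in\mathcal O$ on its support and that

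$$\int\mathbb E_\vartheta^\infty\big[2\phi\cdot\gamma_\vartheta-\phi^\top I_\vartheta\phi\big]\,\varpi(\vartheta)\,d\vartheta\ge\Gamma(p_0)-\varepsilon.\tag{35}$$

These choices depend on neither the policy nor $T$. Let $\bar{\mathbb E}$ denote expectation when $\vartheta$ is drawn from $\varpi$.

**Step 2: Small regret forces nearly optimal trajectories.** It suffices to consider policies with $\sup_{\mathcal O}R_T\le(\Gamma(p_0)+1)\log T$. By (14), (15) and Young's convolution inequality,

$$\bar{\mathbb E}\int_0^{T/2}\|z-z^*\|_V^2\,dt\le C\log T.\tag{36}$$

Call $t\in[\log^2T,T/2]$ *typical* if $\bar{\mathbb E}\,v(t)^2<\infty$ and
$$\bar{\mathbb E}\|z(t)-z^*(t)\|^2\le(\log T)^{-1/2}.$$
By (36), the other times in this interval have Lebesgue measure $O(\log^{3/2}T)$. Hence

$$\int_{\rm typical}\frac{dt}t=(1-o(1))\log T.\tag{37}$$

**Step 3: Integration by parts in the parameter.** Changing $\vartheta$ adds the $Z$-valued drift $\Phi_\nu(z)\vartheta$, which is almost surely square integrable under every parameter. By Girsanov's theorem [25] and localization, the laws of the observations are equivalent. Their likelihood $\mathcal L_t(\vartheta)$ is the exponential of a quadratic polynomial in $\vartheta$. Under $p_\vartheta$,
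$$\sigma(t):=\nabla_\vartheta\log(\varpi\mathcal L_t)=\nabla\log\varpi+\int_0^t\Phi_\nu(z)^*dW.$$

For a fixed observed trajectory and seed, $U(t)$ and $\phi(z(t))$ do not depend on $\vartheta$, while $\nabla_\vartheta v(t)=-\gamma_\vartheta(z(t))$. Integration by parts in $\vartheta$ gives
$$\bar{\mathbb E}\big[v(t)\,\phi(z(t))\cdot\sigma(t)\big]=\bar{\mathbb E}\big[\phi(z(t))\cdot\gamma_\vartheta(z(t))\big].$$
Expanding $\bar{\mathbb E}(v-t^{-1}\phi\cdot\sigma)^2\ge0$ yields

$$t\,\bar{\mathbb E}\,v(t)^2\ge2\,\bar{\mathbb E}\big[\phi(z(t))\cdot\gamma_\vartheta(z(t))\big]-\frac1t\,\bar{\mathbb E}\big(\phi(z(t))\cdot\sigma(t)\big)^2.\tag{38}$$

**Step 4: Evaluation at typical times.** The errors below are uniform over typical $t$ and over the policies of Step 2. Put $s=t-\sqrt t$ and $\sigma'=\int_0^s\Phi_\nu(z^*)^*dW$. By (36), the Itô isometry and Lemma 5,
$$\bar{\mathbb E}|\sigma(t)-\sigma'|^2\le C(\log T+\sqrt t)=o(t),\qquad \bar{\mathbb E}\|z(t)-z_{s,t}\|^2=o(1).$$
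BDG also gives $\bar{\mathbb E}|\sigma'|^4\le Ct^2$. Since $\phi$ is bounded and Lipschitz, $\phi(z(t))-\phi(z_{s,t})\to0$ in $L^4$. We may therefore replace $z(t)$ by $z_{s,t}$ and $\sigma(t)$ by $\sigma'$ on the right of (38), with error $o(1)$.

Given $\vartheta$, these two variables are independent. The first converges to the stationary optimal law, and the second has covariance $t(I_\vartheta+o(1))$. By (35),
$$t\,\bar{\mathbb E}\,v(t)^2\ge\Gamma(p_0)-\varepsilon-o(1).$$
Divide by $t$, integrate over typical times, and use (37) and (14):
$$\sup_{\mathcal O}R_T\ge\bar{\mathbb E}\int_0^{T/2}v^2dt-C\ge\big(\Gamma(p_0)-\varepsilon-o(1)\big)\log T.$$
This proves (33).

The points $p_0$ covered by (33) are dense in $\mathcal P$, and $\Gamma$ is continuous. This gives the lower bound in (34). The upper bound follows from the uniformity of (22). ∎

## VI. Conclusion

For a fully observed one-dimensional reaction-diffusion PDE-ODE cascade under white noise, the optimal regret is logarithmic even when the reaction coefficient is an arbitrary function with a known bound. The constant (16) weighs the sensitivity of the optimal gain at each point against the information that the optimal loop produces there. Batch least squares attains this constant with polylogarithmically many approximate kernel computations, and no exploration strategy improves it in the local minimax sense.

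The results are analytical, and the bounded term in (22) may be large. The optimal regret remains open under boundary-only measurement, under a prescribed minimum dwell time, and in higher space dimensions.

## Appendix

### A. Proof of Lemma 1

Since $7/8<1$, the form of $N$ has relative bound zero with respect to the form of $\Lambda$. This gives analyticity and a compact resolvent.

The spectral theorem gives (6) for $e^{-t\Lambda}$. Iterate
$$S(t)=e^{-t\Lambda}+\int_0^te^{-(t-r)\Lambda}NS(r)\,dr.$$
The series converges in the weighted norms of (6), because $t^{-7/8}e^{-\omega t}$ has a small integral when $\omega$ is large. The adjoint is treated in the same way. The formula also gives strong continuity on $V'$.

For (7), let $\varphi=(a,\chi)\in Z$, where $a$ is regarded as a constant function. Then $\|\varphi\|=1$ and $S(t)\varphi=e^{-t}\varphi+O(t^{1/8})$ in $V$. For small $t$,
$$\|S(t)^*f\|\ge\langle f,S(t)\varphi\rangle\ge1/2.$$

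If $S$ is exponentially stable, the factorization $S(t)=S(1)S(t-2)S(1)$ gives (6) with $\omega<0$. Now iterate Duhamel's formula around $S$. For small perturbations of $N$, the resulting power series converges in the weighted norms with exponent $\omega/2$. This proves the last assertion. ∎

### B. Proof of Lemma 4

Finiteness and continuity follow from Lemmas 1 and 2 and from the lower bounds on $g$ and $F$. The operator $\Sigma$ is injective, and $x\mapsto\kappa_x$ is continuous. For positivity, it therefore suffices to find $h\in L^2$ with $K_p'(h,0)\ne0$.

Let $k\in H^{7/8}$ be the PDE component of $K_p$. It is nonzero, because $k(1)=-\langle P_pb,b\rangle<0$. Set $f_l=(e_l,0)\in Z$ and $h_l=(ke_l,0)\in\mathcal H$. Since $ke_l\to0$ weakly in $L^2$, we have $\|h_l\|_{\mathcal H}\to0$. By (10) and (12),

$$\langle K_p'h_l,f_l\rangle=-\int_0^\infty\Big[\langle\Phi(S(t)f_l)h_l,P_pS(t)b\rangle+\langle\Phi(S(t)b)h_l,P_pS(t)f_l\rangle\Big]dt.\tag{B.1}$$

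The vectors $(N_p+b\otimes K_p)f_l$ are bounded in $V'$, because the $e_l$ are uniformly bounded. Duhamel's formula and (6) give
$$S(t)f_l=e^{-\ell_lt}f_l+\ell_l^{-1}r_l(t),$$
where $r_l$ is bounded in $L^1(\mathbb R_+;V)\cap L^\infty(\mathbb R_+;V')$. In particular, $\|P_pf_l\|\le C/\ell_l$.

Insert this decomposition in (B.1) and multiply by $\ell_l$. The terms containing $r_l$ are $O(\|h_l\|_{\mathcal H})$. The rest of the second term is at most
$$C\int_0^\infty\ell_le^{-\ell_lt}t^{-7/16}\|P_pf_l\|\,dt=O(\ell_l^{-9/16}).$$
The rest of the first term is
$$-\int_0^\infty\ell_le^{-\ell_lt}\big\langle(ke_l^2,0),P_pS(t)b\big\rangle dt\ \longrightarrow\ \int_0^1k^2dx>0,$$
because $P_pS(t)b\to-K_p$ as $t\to0$ and $e_l^2\to1$ weakly. Thus $K_p'h_l\ne0$ for large $l$. ∎
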